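# Multi-Scenario Convex Hulls and Branch-and-Bound Trees in Cut Generation for Multivariate Dominance Constraints

Claude

*Autonomous unpublished manuscript*

Abstract: We study the mixed-integer programs that generate cuts for multivariate second-order stochastic dominance constraints over the unit simplex of scalarization vectors. The convex hull of the linearization of one scenario is known, and we ask what is gained by convexifying every set of $r$ scenarios jointly. The root bound never improves, but the branch-and-bound tree shrinks at a rate that we determine. Suppose that the number of criteria is fixed, that $n$ scenarios are sampled from bounded, compactly supported densities satisfying a local positivity condition, and that the limiting problem has a unique nondegenerate minimizer with $d_0\ge3$ positive weights. Then, for $1\le r\le d_0$ and with high probability, the smallest variable-branching tree has $n^{(d_0-r)/2}$ nodes up to logarithmic factors. We also give an extended formulation with $O(n^2)$ constraints, on which a standard branch-and-bound algorithm solves the same instances with polylogarithmically many nodes.

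*Keywords*: stochastic programming; integer programming; stochastic dominance; cut generation; convex hull; branch-and-bound

## 1. Introduction

Multivariate second-order stochastic dominance (SSD) constraints require a decision-based random vector to be preferable to a benchmark under a whole family of weighted sums of the criteria (Dentcheva and Ruszczyński, 2009). For finite probability spaces, Homem-de-Mello and Mehrotra (2009) enforce them by cut generation. A violated constraint is found by solving a mixed-integer program (MIP) with one binary variable per scenario, and this step accounts for most of the reported solution time (Hu et al., 2011).

Küçükyavuz and Noyan (2016) strengthen this MIP in two ways. They describe the convex hull of the linearization of a single shortfall term, and they introduce ordering inequalities between comparable scenarios. In their SSD experiments the ordering inequalities are very effective, while the convex hull formulation does no better. They suggest studying two or more scenarios together. However, the concave envelope of a convex function over a simplex is affine (Falk and Hoffman, 1976), and as a result even the joint hull of all scenarios leaves the root bound unchanged. Any benefit must arise after branching. We therefore ask: *how does the size of the branch-and-bound tree depend on the number of scenarios that are convexified jointly?*

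Several lines of research are related to this question. Hulls of one or several terms of the same form appear in neural network verification (Singh et al., 2019; Anderson et al., 2020). Mao et al. (2024) study when such relaxations are exact, including after a partition of the input domain. Counting the cells of a hyperplane arrangement gives polynomial bounds on tree size in fixed dimension, as Meng et al. (2026) show for least trimmed squares. For our problem with $n$ scenarios and $d$ criteria, this argument gives $O(n^d)$ nodes regardless of the formulation. Dey et al. (2023) bound the tree size for random binary packing programs by counting data points in slabs, a device that we also use. In continuous global optimization, inaccurate relaxations are known to create a cluster of nodes around a minimizer (Du and Kearfott, 1994; Wechsung et al., 2014). Such a cluster is behind our lower bound, and the main work is to find its size. We are not aware of earlier results that give the tree-size exponent at each level of these hull relaxations.

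We answer the question for sampled instances with a fixed number of criteria, regular densities and a nondegenerate limiting optimum (Assumption 2.1). Let $d_0$ be the number of criteria with positive weight at that optimum. The following statements hold with high probability.

- If $d_0\ge3$ and $1\le r\le d_0$, then the smallest tree for the formulation with all $r$-scenario hulls has $n^{(d_0-r)/2}$ nodes, up to logarithmic factors. Thus each additional scenario saves a factor of about $\sqrt n$. An explicit family of $O(n^r)$ inequalities attains this size.
- If $d_0\ge3$, the single-scenario hulls need about $n^{(d_0-1)/2}$ nodes even with all ordering inequalities. At a small fixed optimality tolerance, in contrast, the ordering inequalities reduce the tree size from $\Omega(n)$ to $O(1)$.
- An extended formulation with $nd$ additional variables and $O(n^2)$ constraints is solved exactly in $O(\log^{2d-2}n)$ nodes, using best-bound search and smallest-index branching.

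In Section 2, we define the formulations and collect the probabilistic estimates. Section 3 analyzes the multi-scenario hulls, and Section 4 presents the extended formulation. Section 5 contains concluding remarks.

## 2. Basic Definitions and Fundamental Results

We write $[n]=\{1,\dots,n\}$, $[x]_+=\max\{x,0\}$ and $L=\log n$. The unit simplex in $\mathbb R^d$ is denoted by $\Delta$, and $\|\cdot\|$ is the $\ell_1$ norm. The symbols $C$ and $\kappa$ stand for large and small positive constants. They may change from line to line, and they depend only on $d$ and the sampling distributions. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$. We take $n$ large throughout.

### 2.1 Formulations of the cut generation problem

Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be the equally likely realizations of the outcome vector and of the benchmark. There is one cut generation problem for each benchmark realization $y$. With $a_i=y-x_i$ and $b_k=y-y_k$, it is
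$$F^*=\min_{c\in\Delta}F(c),\qquad F(c)=g(c)-\frac1n\sum_{i\in[n]}[a_i^\top c]_+,\qquad g(c)=\frac1n\sum_{k\in[n]}[b_k^\top c]_+ .$$
The convex function $g$ has an exact linear programming (LP) representation. The remaining terms are linearized by
$$v_i-\delta_i=a_i^\top c,\qquad 0\le v_i\le\bar M\beta_i,\qquad 0\le\delta_i\le\bar M(1-\beta_i),\qquad \beta_i\in\{0,1\},\tag{1}$$
where $\bar M\ge\max_{i,j}|a_{ij}|$. The *integer point of* $c$ is the solution of (1) in which $\beta_i=1$ exactly when $a_i^\top c>0$.

**Definition 2.1** *For $I\subseteq[n]$, let $\mathcal S_I$ be the set of points $(c,(v_i,\delta_i,\beta_i)_{i\in I})$ with $c\in\Delta$ that satisfy (1) for all $i\in I$. The $r$-scenario hull relaxation $\mathcal P_r$ consists of all $(c,v,\delta,\beta)$ whose restriction to $I$ lies in $\operatorname{conv}(\mathcal S_I)$ whenever $|I|\le r$. The relaxation $\mathcal P_{\rm ord}$ is $\mathcal P_1$ together with the ordering inequalities $\beta_k\le\beta_i$ for all pairs with $a_k\le a_i$.*

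Küçükyavuz and Noyan (2016) describe $\mathcal P_1$ explicitly, and $\mathcal P_{\rm ord}$ combines all of their enhancements for the SSD case. On $\mathcal P_1$, the objective function equals
$$g(c)-\frac1n\sum_{i\in[n]}v_i=F(c)-\frac1n\sum_{i\in[n]}\gamma_i,\qquad\text{where }\gamma_i=\min\{v_i,\delta_i\}.\tag{2}$$
We call $\gamma_i$ the *excess* of scenario $i$. It vanishes when $\beta_i$ is integral.

**Proposition 2.1** *For arbitrary data, the relaxations $\mathcal P_1,\dots,\mathcal P_n$ and $\mathcal P_{\rm ord}$ all have the optimal value*
$$\min_{c\in\Delta}\Big\{g(c)-\frac1n\sum_{i\in[n]}\sum_{j\in[d]}[a_{ij}]_+c_j\Big\}.$$

Proof. The inequality $v_i\le\sum_j[a_{ij}]_+c_j$ is valid for $\mathcal S_{\{i\}}$. Conversely, combine the integer points of the vertices of $\Delta$ with weights $c_1,\dots,c_d$. The result belongs to each relaxation and satisfies all of these inequalities at equality. □

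### 2.2 Branch-and-bound trees

In the trees we consider, every internal node branches on a variable $\beta_i$. The LP at a node consists of a given relaxation $\mathcal P$ and the fixings made on the way from the root. A tree *solves* the problem if the LP at each leaf is infeasible or has value at least $F^*$. We let $T(\mathcal P)$ be the least number of nodes in such a tree. A lower bound on $T(\mathcal P)$ therefore applies to all rules for variable selection and node selection, even if $F^*$ is known in advance.

The *cell* of a set of fixings is the set of $c\in\Delta$ such that $a_i^\top c\ge0$ whenever $\beta_i$ is fixed to 1, and $a_i^\top c\le0$ whenever $\beta_i$ is fixed to 0. At any feasible point of a node, $c$ lies in the cell of that node. Let $H_i=\{c:a_i^\top c=0\}$. Scenario $i$ *separates* $c$ and $c'$ if these points lie strictly on opposite sides of $H_i$.

### 2.3 Sampled instances

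We now hold $y$ fixed and sample the realizations, as in sample average approximation.

**Assumption 2.1**

(A1) *The vectors $a_i$ are independent and identically distributed, and so are the vectors $b_k$. Both laws have bounded densities supported in $[-1,1]^d$. The density of $a_i$ is bounded away from zero near the origin.*

(A2) *The function $\Phi=\mathbb E F$ has a unique minimizer $\bar c$ over $\Delta$. Let $J$ be its support and $\Delta_J$ the corresponding face of $\Delta$. The restriction of $\Phi$ to $\Delta_J$ is twice continuously differentiable near $\bar c$, with a positive definite Hessian. Moreover, $\partial_j\Phi(\bar c)>\partial_{j'}\Phi(\bar c)$ for $j\notin J$ and $j'\in J$.*

Under (A1), $\Phi$ is continuously differentiable away from the origin. Condition (A2) is the usual second-order condition with strict complementarity. For example, if $a_i$ and $b_k$ are uniform on the centered Euclidean balls of radii $1/2$ and $1$, then $\Phi$ is a positive multiple of $\|c\|_2$, and both conditions hold with $J=[d]$.

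The two samples may depend on each other. If $y$ is itself a sampled realization, we condition on it. One $b_k$ is then zero, which changes the counts below by at most one and does not affect the proofs.

We assume without loss of generality that $J=[d_0]$, and we set
$$D=d_0-1,\qquad \eta(c)=\sum_{j\notin J}c_j .$$

Almost surely, no $H_i$ contains a vertex of a cell defined by other scenarios. Hence every nonempty cell is full-dimensional in $\Delta$. We repeatedly use the standard fact that $m\ge1$ hyperplanes define $O(m^{d-1})$ such cells.

For $\xi\in\mathbb R^d$, let $\bar\xi=(\xi_2-\xi_1,\dots,\xi_d-\xi_1)$, and let $u(\xi)$ consist of the first $D$ components of $\bar\xi$. We write $u_i=u(a_i)$. If $\sum_jw_j=0$, then $\xi^\top w=\bar\xi^\top(w_2,\dots,w_d)$. For $c\in\Delta$, the map $\xi\mapsto(\xi^\top c,\bar\xi)$ preserves volume, and $|\xi_j-\xi^\top c|\le2\|\bar\xi\|_\infty$. Thus there is $\theta\in(0,1]$ such that, for all $c\in\Delta$,
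$$\text{the density of }(a_i^\top c,\bar a_i)\text{ is at most }C,\text{ and is at least }\kappa\text{ on }[-\theta,\theta]^d.\tag{3}$$
The corresponding bounds also hold for its marginals.

We use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1), together with a union bound over $N$. They imply that, w.h.p., for all $N\le n$ and all intersections $A$ of at most $2d$ open or closed halfspaces,
$$\big|\#\{i\le N:a_i\in A\}-Np_A\big|\le C\big(\sqrt{Np_AL}+L\big),\qquad p_A=\mathbb P(a_1\in A).\tag{4}$$
The same holds for the vectors $b_k$.

**Lemma 2.1** *Under (A1), there is a constant $C_1\ge1$ such that, w.h.p., the following hold for all $N\le n$ and $c,c'\in\Delta$.*

(i) *An interval of length $t$ contains at most $C(Nt+L)$ of the numbers $a_1^\top c,\dots,a_N^\top c$.*

(ii) *If $\|c-c'\|\ge C_1L/N$, then at least $\kappa N\|c-c'\|$ of the first $N$ scenarios separate $c$ and $c'$. In particular, every cell defined by these $N$ scenarios has diameter at most $C_1L/N$.*

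Proof. Part (i) follows from (3) and (4). For (ii), let $w=c'-c$. Suppose that the components of $\bar a_i$ have absolute values in $[\theta/2,\theta]$ and signs agreeing with $w_2,\dots,w_d$. Then $a_i^\top w\ge\theta\|w\|/4$. If also $-\theta\|w\|/4<a_i^\top c<0$, then $i$ separates $c$ and $c'$. By (3), this happens with probability at least $\kappa\|w\|$, and (4) gives the claim. □

The next lemma shows that $F$ grows quadratically along the optimal face down to the scale $L/n$.

**Lemma 2.2** *Under Assumption 2.1, there are constants $\mu,\tau>0$ such that, w.h.p., any minimizer $c^*$ of $F$ lies in $\Delta_J$, has $c_j^*\ge2\tau$ for $j\in J$, and satisfies*
$$F(c)-F^*\ge2\mu\,\eta(c)+\big[\mu\|c-c^*\|^2-C(L/n)^2\big]_+,\qquad c\in\Delta,\tag{5}$$
$$F(c)-F^*\le C\|c-c^*\|^2+C(L/n)^2,\qquad c\in\Delta_J.\tag{6}$$

Proof. Define
$$G(c)=\frac1n\sum_kb_k\mathbf 1\{b_k^\top c>0\}-\frac1n\sum_ia_i\mathbf 1\{a_i^\top c>0\},\qquad E=G-\nabla\Phi .$$
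Differences of $F$ are line integrals of $G$, and $F(c)-\Phi(c)=E(c)^\top c$. An indicator differs at $c$ and $c'$ with probability at most $C\|c-c'\|$. We write each coordinate as $\xi_j=\int_{-1}^1\mathbf 1\{\xi_j>t\}\,dt-1$ and apply (4). This gives, uniformly on $\Delta$,
$$\|E(c)\|\le C\sqrt{L/n},\qquad \|E(c)-E(c')\|\le C\big(\sqrt{\|c-c'\|L/n}+L/n\big).\tag{7}$$

Let $U$ be a small fixed ball around $\bar c$. Uniform convergence shows that $c^*\to\bar c$ and that $F-F^*\ge\kappa$ outside $U$. Hence it suffices to prove (5) and (6) on $U$.

Let $\pi(c)\in\Delta_J$ be obtained from $c$ by moving all weight outside $J$ to the first coordinate. This map sends $U\cap\Delta$ into itself. By strict complementarity and (7),
$$F(c)\ge F(\pi(c))+\kappa\,\eta(c),\qquad c\in U\cap\Delta.\tag{8}$$
Thus $c^*\in\Delta_J$, and we can take $\tau=\min_{j\in J}\bar c_j/4$.

Now let $c\in U\cap\Delta_J$ and $w=c-c^*$. The derivatives of $F$ at $c^*$ in both directions $\pm w$ are nonnegative. At most $2d$ data vectors are orthogonal to $c^*$, so $|G(c^*)^\top w|\le2d\|w\|/n$. By (7),
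$$F(c)-F^*=\int_0^1\big(\nabla\Phi(c^*+tw)-\nabla\Phi(c^*)\big)^\top w\,dt+O\big(\|w\|^{3/2}\sqrt{L/n}+\|w\|L/n\big).$$
The integral lies between $\kappa\|w\|^2$ and $C\|w\|^2$. By Young's inequality, the error is at most $(\kappa/2)\|w\|^2+C(L/n)^2$. This proves (6), as well as (5) on the face. The general case of (5) follows, for small $\mu$, from (8) and the inequality $\|c-c^*\|^2\le2\|\pi(c)-c^*\|^2+8\eta(c)$. □

## 3. Cut Generation with Multi-Scenario Convex Hulls

In this section, we first give valid inequalities that link several scenarios and state the main theorem. We then prove its lower and upper bounds. Finally, we discuss the ordering inequalities.

### 3.1 Valid inequalities and tree size

**Proposition 3.1** *For $i\in[n]$, $R\subseteq[n]\setminus\{i\}$ and $\lambda\in\mathbb R_+^R$, the inequalities*
$$v_i\le\sum_{k\in R}\lambda_kv_k+\sum_{j\in[d]}\Big[a_{ij}-\sum_{k\in R}\lambda_ka_{kj}\Big]_+c_j,\tag{9}$$
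$$\delta_i\le\sum_{k\in R}\lambda_kv_k+\sum_{j\in[d]}\Big[-a_{ij}-\sum_{k\in R}\lambda_ka_{kj}\Big]_+c_j\tag{10}$$
*are valid for $\mathcal S_{R\cup\{i\}}$. For given $i$ and $R$, each of the two families is implied on $\mathcal P_1$ by at most $\binom{d+|R|}{|R|}$ of its members.*

Proof. Validity follows because $[\cdot]_+$ is subadditive and positively homogeneous, and $c\ge0$. As a function of $\lambda$, each right-hand side is nonnegative. It is also affine on every region into which the zero sets of the $d$ bracketed expressions divide $\mathbb R^R_+$. Its minimum is therefore attained at a vertex of this subdivision. These vertices do not depend on $(c,v)$, and there are at most $\binom{d+|R|}{|R|}$ of them. □

Let $\mathcal Q_r$ be $\mathcal P_1$ together with (9)–(10) for $|R|\le r-1$. Then $\mathcal P_r\subseteq\mathcal Q_r$, and $\mathcal Q_r$ has $O(n^r)$ constraints for fixed $d$ and $r$.

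**Theorem 3.1** *Suppose that Assumption 2.1 holds with $d_0\ge3$, and let $1\le r\le d_0$. Then, w.h.p.,*
$$\kappa\,n^{(d_0-r)/2}L^{-3d}\le T(\mathcal P_r)\le T(\mathcal Q_r)\le C\,n^{(d_0-r)/2}L^{2d}.$$
*The lower and upper bounds for $r=1$ also hold for $T(\mathcal P_{\rm ord})$.*

The inclusions $\mathcal P_r\subseteq\mathcal Q_r$ and $\mathcal P_{\rm ord}\subseteq\mathcal Q_1$ give $T(\mathcal P_r)\le T(\mathcal Q_r)$ and $T(\mathcal P_{\rm ord})\le T(\mathcal Q_1)$. The next two subsections prove the remaining bounds. In both, we write $q=r-1$.

### 3.2 The lower bound

The bound is trivial for $r=d_0$, so we assume that $q<D$. For a small constant $\nu>0$, let
$$\sigma=\nu\,(nL)^{-q/D},\qquad \rho=\sqrt{\sigma/n}.$$
Since $n\sigma$ grows polynomially, we have $L^2/n=o(\rho)$ and $\rho=o(\sigma)$. We show that a typical scenario whose hyperplane passes near $c$ can carry an excess of order $\sigma$, even when all other scenarios are integral. Within distance of order $\rho$ from $c^*$, one such scenario is enough to prevent pruning.

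Fix $c\in\Delta_J$ with $c_j\ge\tau$ for $j\in J$, and suppose that all the numbers $t_k=a_k^\top c$ are nonzero. For $|R|=q$, define
$$Z_R=[-2,2]^D\cap\sigma\Big(\sum_{k\in R}\frac{[-u_k,u_k]}{|t_k|}+\frac1\tau[-1,1]^D\Big),$$
where the sum is a Minkowski sum of segments and a cube. If $r=1$, we also define $Z'_k=u_k+(\rho/\tau)[-1,1]^D$ for each $k$ with $|t_k|\le\rho$. We call these sets *blocking sets*. Scenario $i$ is *blocked at* $c$ if $u_i$ lies in some $Z_R$ with $i\notin R$, or in some $Z_k'$ with $k\ne i$.

**Lemma 3.1** *Suppose that $|t_i|\le\rho$ and that $i$ is not blocked at $c$. Modify the integer point of $c$ by setting*
$$(v_i,\delta_i,\beta_i)=\Big(\frac{\sigma+t_i}2,\frac{\sigma-t_i}2,\frac12\Big).$$
*The new point lies in $\mathcal P_r$, and in $\mathcal P_{\rm ord}$ if $r=1$. Its objective value is at most $F(c)-\sigma/(4n)$.*

Proof. The objective bound follows from (2) and $|t_i|\le\sigma/2$. For membership in $\mathcal P_r$, it suffices to check the sets $I=R\cup\{i\}$ with $|R|=q$ and $i\notin R$. Since $u_i\in[-2,2]^D\setminus Z_R$, the point $u_i$ can be strictly separated from the scaled Minkowski sum in the definition of $Z_R$. After normalization, we obtain $z\in\mathbb R^D$ with
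$$u_i^\top z=\sigma,\qquad \sum_{k\in R}\frac{|u_k^\top z|}{|t_k|}+\frac{\|z\|}\tau<1.$$
Let $w=(-\sum_jz_j,\,z,\,0,\dots,0)$. Then $c\pm w\in\Delta$. For $k\in R$, both numbers $a_k^\top(c\pm w)$ have the sign of $t_k$, whereas $a_i^\top(c\pm w)=t_i\pm\sigma$. Hence, on $I$, the new point is the midpoint of the integer points of $c+w$ and $c-w$.

Now let $r=1$. An ordering inequality can be violated only if, for some $k\ne i$, either $a_k\le a_i$ and $t_k>0$, or $a_i\le a_k$ and $t_k<0$. In both cases, $t_k$ lies between $0$ and $t_i$. The components of $a_i-a_k$ have a common sign, and those in $J$ have absolute value at most $|t_i-t_k|/\tau\le\rho/\tau$. This gives $u_i\in Z_k'$, a contradiction. □

Because $c^*$ depends on the sample, we work on a deterministic grid. Let $M=\lfloor n/L^2\rfloor$ and
$$\Gamma=\{c\in\Delta_J:\ Mc\in\mathbb Z^d,\ c_j\ge\tau\text{ for }j\in J\}.$$
Almost surely, no $H_k$ contains a point of $\Gamma$.

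**Lemma 3.2** *If $\nu$ is small enough, then w.h.p. any distinct $c,c'\in\Gamma$ are separated by a scenario that is not blocked at $c$.*

Proof. We first bound the volume of the blocking sets. The constants in this proof do not depend on $\nu$.

Given $R$, let $R'=\{k\in R:|t_k|\le\sigma\}$. Project $Z_R$ orthogonally along an $|R'|$-dimensional subspace that contains $u_k$ for all $k\in R'$. The fibers have bounded volume. The image lies in a zonotope of dimension $D-|R'|$, which has one generator of length at most $C\sigma/|t_k|$ for each $k\in R\setminus R'$, and $D$ generators of length at most $C\sigma$. Since $|t_k|\le1$, the determinant formula for the volume of a zonotope gives
$$\operatorname{vol}(Z_R)\le C\sigma^D\prod_{k\in R}\frac1{\max\{|t_k|,\sigma\}}.$$
Applying Lemma 2.1(i) on dyadic ranges gives $\sum_k1/\max\{|t_k|,\sigma\}\le CnL$. Therefore
$$\sum_R\operatorname{vol}(Z_R)\le C\sigma^D(nL)^q=C\nu^D.$$
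If $r=1$, the sets $Z'_k$ have total volume at most $Cn\rho^{D+1}=o(1)$, because $D\ge2$. Thus, on the event of Lemma 2.1, the blocking sets at any $c\in\Gamma$ have total volume at most $C'\nu$, for a constant $C'$.

Fix $c,c'$ and let $\ell=\|c-c'\|\ge L^2/n$. On the same event, at least $\kappa n\ell$ scenarios separate the two points, and each of them has $|t_i|\le\ell$. Suppose that all are blocked. Form a graph on them by joining each scenario to those of the at most $d$ scenarios defining one of its blocking sets that are also vertices. Every subgraph has average degree at most $2d$. Hence there is an independent set $W$ of size $m=\lceil\kappa n\ell/(2d+1)\rceil$.

Let $B_W$ be the union of the blocking sets defined by scenarios outside $W$. We then have
$$\operatorname{vol}(B_W)\le C'\nu,\qquad\text{and}\qquad |t_i|\le\ell,\ \ u_i\in B_W\quad\text{for all }i\in W.\tag{11}$$
For a fixed $W$, condition on the scenarios outside $W$. By (3), event (11) has probability at most $(C\nu\ell)^m$. The probability that it holds for some $W$ of size $m$ is therefore at most
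$$\binom nm(C\nu\ell)^m\le\Big(\frac{eC\nu n\ell}m\Big)^m\le2^{-m}$$
when $\nu$ is small. Since $m\ge\kappa L^2$, a union bound over the polynomially many pairs completes the proof. □

Proof of the lower bound in Theorem 3.1. By (6), there is a constant $\kappa_0\le1/2$ such that $F(c)<F^*+\sigma/(4n)$ for all $c\in\Gamma$ within distance $\kappa_0\rho$ of $c^*$. Consider a tree that solves the problem, and assign each such $c$ to the leaf containing its integer point.

Suppose that two of these points, $c$ and $c'$, are assigned to the same leaf. Lemma 3.2 gives a separating scenario $i$ that is not blocked at $c$, and $|t_i|\le\|c-c'\|\le\rho$. The variable $\beta_i$ is not fixed at this leaf. Hence the point of Lemma 3.1 is feasible there, and its value is less than $F^*$. This is a contradiction. The number of leaves is thus at least the number of these grid points, which is at least
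$$\kappa(\rho M)^D\ge\kappa\,n^{(D-q)/2}L^{-2D-q/2}.$$
Since $D-q=d_0-r$, the bound follows. □

**Remark 3.1** *The proof uses only scenarios that separate two points of the same cell. The lower bound therefore remains valid if, at every node, all variables whose hyperplanes miss the cell are fixed at no cost.*

### 3.3 The upper bound

Let
$$s=(L^2/n)^{q/D},$$
so that $ns\ge L^2$. We first show that the scenarios in a slab of width $s$ can be used to approximate all the others in (9)–(10).

**Lemma 3.3** *Let $2\le r\le d_0$ and fix $\omega\in(0,1]$. W.h.p., for every $c\in\Delta$ and every interval $I\subseteq[-\theta,\theta]$ of length $s$, the set $B=\{k:a_k^\top c\in I\}$ has the following properties, with $C$ independent of $\omega$.*

(i) *For each $x\in[-2,2]^D$, there are $R\subseteq B$ with $|R|\le q$ and $\lambda\in[0,C]^R$ such that $\|x-\sum_{k\in R}\lambda_ku_k\|_\infty\le Cs$.*

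(ii) *For each $x\in[-2,2]^{d-1}$, there is $k\in B$ such that $\|x-(4/\theta)\bar a_k\|_\infty\le\omega$.*

Proof. The conditions in (ii) define an intersection of $2d$ halfspaces of probability at least $\kappa s\omega^{d-1}$. Since $ns\ge L^2$, this part follows from (4).

For (i), by scaling it suffices to consider Euclidean unit vectors $x$. Fix $x$, $c$ and an interval $I'\subseteq[-\theta,\theta]$ of length $s/2$. Call a $q$-tuple of scenarios *good* if all of its values $a_k^\top c$ lie in $I'$, and $\|x-\sum_k\lambda_ku_k\|_2\le8s/\theta$ for some $\lambda\in[4/\theta,16/\theta]^q$.

We claim that a tuple, say $(1,\dots,q)$, is good with probability at least $\kappa s^D$. By (3), the following holds with probability at least $\kappa s^{q-1}$: the first $q-1$ values lie in $I'$, the vectors $u_1,\dots,u_{q-1}$ have Euclidean norm at most $\theta/(8q)$, and together with $x$ they span a parallelotope of $q$-dimensional volume at least $\kappa$. In that case, the $s$-neighborhood of
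$$\Big\{\alpha_0x-\sum_{k<q}\alpha_ku_k:\ \alpha_0\in[\theta/8,\theta/4],\ \alpha_1,\dots,\alpha_{q-1}\in[1,2]\Big\}$$
lies in $[-\theta,\theta]^D$ and has volume at least $\kappa s^{D-q}$. The tuple is good if $u_q$ lies in this neighborhood and $a_q^\top c\in I'$. This proves the claim.

Next, take $q$ disjoint groups of $m=\lfloor n/(qL^2)\rfloor$ scenarios, and let $V$ count the good tuples with one member from each group. We have $\kappa\le m^qs^D\le1$ and $ms\ge\kappa$. In particular, $\mathbb EV\ge\kappa$.

Condition on the data of one tuple, and consider a second tuple with $p\ge1$ new members. For it to be good, the $p$ new values must lie in $I'$. In addition, any chosen new $u_k$ must lie within $Cs$ of the span of $x$ and the other $q-1$ members. The conditional probability is therefore at most $Cs^{p+D-q}$. It follows that
$$\mathbb EV^2\le\mathbb EV\Big(1+C\sum_{p=1}^q(ms)^ps^{D-q}\Big)\le C\,\mathbb EV.$$
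Hence $\mathbb P(V>0)\ge(\mathbb EV)^2/\mathbb EV^2\ge\kappa$.

The sample contains $\lfloor L^2\rfloor$ independent copies of this experiment, so a good tuple exists with probability at least $1-e^{-\kappa L^2}$. We take a union bound over $(s/8)$-nets for $c$ and $x$, and over the intervals $I'$ with endpoints in $(s/8)\mathbb Z$. There are polynomially many choices. For arbitrary $c$, $x$ and $I$, use the nearest net points and an interval $I'$ contained in the middle three quarters of $I$. □

We now construct the tree in stages $h=0,1,\dots$. Let
$$N_0=\lceil16C_1L/(\theta\omega)\rceil,\qquad N_{h+1}=\min\{2N_h,n\},\qquad \rho_h=C_1L/N_h,\qquad \hat\rho_h=\max\{\rho_h,s\}.$$
The last stage is the first one with $N_h=n$, and it has $\rho_h\le s$. The constants $\omega$ and $C_2\ge1$ are chosen in the proof of Lemma 3.4.

If $H_i$ misses the current cell, branching on $\beta_i$ creates one infeasible child and leaves the cell unchanged. We call this *fixing* scenario $i$. Stage $h$ applies the following steps to every open node.

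1. Branch repeatedly on unfixed scenarios $i\le N_h$ whose hyperplanes meet the current cell, until none remains. Each resulting cell $K$ has diameter at most $\rho_h$, by Lemma 2.1(ii).
2. If $r\ge2$ and $\rho_h>s/2$, choose $c^0\in K$ and fix all scenarios with $a_k^\top c^0\in[-2\rho_h-s,-2\rho_h]$. We call them *reference scenarios*. They satisfy $a_k^\top c<0$ on $K$, so $v_k=0$.
3. If $\rho_h\le s$, fix every scenario $i$ such that $H_i$ misses $K$ and $|a_i^\top c|\le C_2s$ for some $c\in K$.
4. Close every node whose LP value is at least $F^*$.

**Lemma 3.4** *The constants $\omega$ and $C_2$ can be chosen so that, w.h.p., every point of $\mathcal Q_r$ that is feasible at a node after Step 3 of stage $h$ satisfies*
$$\frac1n\sum_i\gamma_i\le\mu\,\eta(c)+C\rho_h\hat\rho_h.\tag{12}$$
*In the last stage, the second term can be omitted.*

Proof. By Lemma 2.1(i), at most $Cn\rho_h$ hyperplanes meet $K$. In the last stage, all of them belong to fixed scenarios. If $r=1$, then $s=1$ and Step 3 fixes every scenario whose hyperplane misses $K$. The claim then follows from $\gamma_i\le1$.

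Let $r\ge2$. The most recent reference scenarios come from a stage $h'$ with $\rho_{h'}\le\hat\rho_h$. They therefore satisfy $|a_k^\top c|\le4\hat\rho_h$ on $K$. For an unfixed scenario $i$, choose $a\in\{a_i,-a_i\}$ with $a^\top c=-|a_i^\top c|$. For any set $R$ of at most $q$ reference scenarios and any $\lambda\ge0$, inequality (9) or (10) gives
$$\gamma_i\le\sum_j[\xi_j]_+c_j,\qquad\text{where }\xi=a-\sum_{k\in R}\lambda_ka_k.\tag{13}$$

First, apply Lemma 3.3(i) to $x=u(a)$. Then $\|\xi\|_\infty\le C$, and the components of $\xi$ in $J$ differ by at most $Cs$. Hence $\xi_j\le\xi^\top c+Cs+C\eta(c)$ for $j\in J$. We also have $\xi^\top c\le-|a_i^\top c|+C\hat\rho_h$. Thus (13) yields
$$\gamma_i\le\big[C_2\hat\rho_h-|a_i^\top c|\big]_++C_2\,\eta(c).\tag{14}$$
This defines $C_2$, which depends neither on $\omega$ nor on Step 3.

Second, apply Lemma 3.3(ii) to $x=\bar a$. Since $\hat\rho_h\le\theta\omega/16$, every component of the resulting $\xi$ satisfies
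$$\xi_j\le\xi^\top c+2\omega\le-|a_i^\top c|+3\omega .$$
By (13), $\gamma_i=0$ unless $|a_i^\top c|<3\omega$. At most $C\omega n$ scenarios therefore have positive excess. We choose $\omega$ so that $CC_2\omega\le\mu$. The second terms of (14) then contribute at most $\mu\eta(c)$ to the average.

It remains to sum the first terms of (14) over the unfixed scenarios. Each is at most $C_2\hat\rho_h$. If $\rho_h>s$, at most $Cn\rho_h$ of them are positive, by Lemma 2.1(i). If $\rho_h\le s$, Step 3 ensures that a term is positive only if $H_i$ meets $K$. Again there are at most $Cn\rho_h$ such terms, and there are none in the last stage. □

Proof of the upper bound in Theorem 3.1. By (2), (5) and Lemma 3.4, all nodes are closed in the last stage. For the same reasons, a cell that remains open after stage $h$ contains a point of
$$\Omega_h=\big\{c\in\Delta:\ \|c-c^*\|\le C\sqrt{\rho_h\hat\rho_h},\ \ \eta(c)\le C\rho_h\big\}.$$
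Since its diameter is at most $\rho_h$, the whole cell lies in $\Omega_h$ once $C$ is increased.

The set $\Omega_h$ is covered by $C(\hat\rho_h/\rho_h)^{D/2}$ balls of radius $\rho_h$ centered in $\Delta$. By Lemma 2.1(i), each ball is met by $O(L)$ of the first $N_{h+1}$ hyperplanes, and so it meets $O(L^{d-1})$ of their cells. Distinct nodes left by Step 1 have distinct sign patterns on these hyperplanes. Consecutive values of $\rho_h$ differ by a factor of at most two. Hence Step 1 of stage $h$ leaves at most
$$C(\hat\rho_h/\rho_h)^{D/2}L^{d-1}\tag{15}$$
nodes, and creates at most twice that many. This also holds for $h=0$, because $N_0=O(L)$.

We claim that Steps 2 and 3 fix at most $Cn\min\{\rho_h,s\}$ scenarios at each of these nodes. Step 2, and the first execution of Step 3, fix at most $Cns$ scenarios, and they occur only when $s\le C\rho_h$. If a later execution of Step 3 fixes scenario $i$, then $H_i$ met the cell of the preceding stage, since otherwise $i$ would already be fixed. There are at most $Cn\rho_h$ such scenarios. This proves the claim.

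Multiplying by (15), we find that stage $h$ creates at most
$$CL^{d-1}ns\quad\text{if }\rho_h>s,\qquad\qquad CL^{d-1}(ns)^{D/2}(n\rho_h)^{1-D/2}\quad\text{if }\rho_h\le s$$
nodes. Since $D\ge2$, both quantities are at most $CL^{d-1}(ns)^{D/2}$. There are $O(L)$ stages, and $(ns)^{D/2}=n^{(d_0-r)/2}L^q$. This completes the proof. □

### 3.4 The effect of the ordering inequalities

By Theorem 3.1, the ordering inequalities do not change the exponent for exact solution. They do change the order of growth at a fixed tolerance. We say that a tree solves the problem *within* $\varepsilon$ if every feasible leaf has LP value at least $F^*-\varepsilon$.

**Proposition 3.2** *Suppose that Assumption 2.1 holds with $d_0\ge2$, and fix a sufficiently small $\varepsilon>0$. W.h.p., every tree for $\mathcal P_1$ that solves the problem within $\varepsilon$ has depth at least $\varepsilon n$, whereas $\mathcal P_{\rm ord}$ admits such a tree of size bounded independently of $n$.*

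Proof. Since $\bar c$ is not a vertex, (A1) gives $\sum_j\bar c_j\mathbb E[a_{1j}]_+>\mathbb E[a_1^\top\bar c]_+$. By Proposition 2.1, the root value is w.h.p. at most $F^*-2\varepsilon$ for small $\varepsilon$. Take an optimal root solution, and follow the path determined by the integer point of its vector $c$. Give each scenario on this path its integer values. This preserves membership in $\mathcal P_1$ and raises the objective by at most $1/n$ per scenario. The path therefore has length at least $\varepsilon n$.

For $\mathcal P_{\rm ord}$, partition $\mathbb R^d$ into grid cubes of a small fixed side $\omega$. Choose one $a_i$ from each occupied cube and branch on all the chosen scenarios. The size of this tree is bounded in terms of $\omega$ and $d$.

The cubes meeting $[-1,1]^d$ form $O(\omega^{1-d})$ chains in the direction $(1,\dots,1)$. Points in different cubes of a chain are ordered componentwise. At a feasible leaf, the ordering inequalities thus allow fractional variables in only two cubes of a chain: the highest whose representative is fixed to 0, and the lowest whose representative is fixed to 1. W.h.p., each cube contains at most $C\omega^dn$ scenarios. The average excess is therefore at most $C\omega$, and we take $\omega=\varepsilon/C$. □

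## 4. Cut Generation with a Compact Extended Formulation

By Theorem 3.1, the hull relaxations give polylogarithmic trees only from level $d_0$ on. The proof of Lemma 3.1 shows the reason: the decomposition of $c$ into $c+w$ and $c-w$ may depend on the set $R$. We now introduce variables that require a single decomposition for each scenario. Let $\zeta_i\in\mathbb R^d$ represent $\beta_ic$, and consider
$$\begin{aligned}
(\mathbf{ExtMIP})\qquad\min\quad&g(c)-\frac1n\sum_{i\in[n]}v_i\\
\text{s.t.}\quad&0\le\zeta_i\le c,\quad \sum_{j\in[d]}\zeta_{ij}=\beta_i,&&i\in[n],\\
&v_i=a_i^\top\zeta_i,\quad v_i-\delta_i=a_i^\top c,&&i\in[n],\\
&a_k^\top\zeta_i\le v_k,\quad a_k^\top(c-\zeta_i)\le v_k,&&i,k\in[n],\\
&c\in\Delta,\quad v,\delta\in\mathbb R^n_+,\quad\beta\in\{0,1\}^n.
\end{aligned}$$

For binary $\beta$, the first line of constraints forces $\zeta_i=\beta_ic$. The second line and nonnegativity then give (1). The *linking constraints* in the third line are valid because $ta_k^\top c\le[a_k^\top c]_+$ for $t\in[0,1]$. The projection of the LP relaxation lies between $\mathcal P_n$ and $\mathcal P_1$, so its root value is again that of Proposition 2.1.

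Product variables of this kind come from the reformulation-linearization and lift-and-project techniques (Balas et al., 1993; Sherali and Adams, 1994). Noyan and Rudolf (2013) and Liu et al. (2017) use them in cut generation for conditional value-at-risk (CVaR). Our concern is the effect of the linking constraints on the tree.

**Lemma 4.1** *Consider a point of the LP relaxation of* (**ExtMIP**)*, and let $K$ be the cell defined by its integral components $\beta_k$. If $0<\beta_i<1$, then $H_i$ meets $K$ and $\gamma_i\le\|a_i\|_\infty\operatorname{diam}(K)$.*

Proof. The points $c^+=\zeta_i/\beta_i$ and $c^-=(c-\zeta_i)/(1-\beta_i)$ lie in $\Delta$. If $\beta_k=0$, then $v_k=0$, and the linking constraints give $a_k^\top c^\pm\le0$. If $\beta_k=1$, then $v_k=a_k^\top c$, and they give $a_k^\top c^\pm\ge0$. Thus $c^\pm\in K$. Since $v_i,\delta_i\ge0$, we have $a_i^\top c^+\ge0\ge a_i^\top c^-$. Hence $H_i$ meets $K$, and $\gamma_i\le v_i\le a_i^\top(c^+-c^-)$. □

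**Theorem 4.1** *Suppose that Assumption 2.1 holds, with any $d_0\ge1$. Apply branch-and-bound to* (**ExtMIP**)*, always selecting a node with the least LP value and branching on the fractional variable $\beta_i$ with the least index. W.h.p., the algorithm terminates with $O(L^{2d-2})$ nodes.*

Proof. Suppose that the algorithm branches on $\beta_i$ at some node. Best-bound search never branches at a node whose value exceeds $F^*$, so the LP solution there has value at most $F^*$. Its components $\beta_1,\dots,\beta_{i-1}$ are integral. By Lemma 2.1(ii), the cell $K$ of Lemma 4.1 has diameter at most $\rho=CL/i$.

By Lemma 2.1(i), at most $Cn\rho$ hyperplanes meet $K$. Lemma 4.1 then shows that the average excess is at most $C\rho^2$. It follows from (2) and (5) that $\|c-c^*\|\le C\rho$. Since $c\in K$ and $H_i$ meets $K$, we obtain
$$|a_i^\top c^*|\le CL/i.\tag{16}$$

For each $N\le n$, Lemma 2.1(i) shows that $O(L)$ indices $i\in(N/2,N]$ satisfy (16). The whole tree therefore branches on only $O(L^2)$ different scenarios. By Lemma 4.1, both children of every branching have nonempty cells. The cells of the leaves thus have disjoint nonempty interiors, and each is a union of cells defined by these $O(L^2)$ scenarios. There are $O(L^{2(d-1)})$ such cells. □

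**Remark 4.1** *Some condition such as (A2) is needed. If $b_i=a_i$ for all $i$, then $F\equiv0$. If a scenario separates $c$ and $c'$, the midpoint of their integer points has a negative objective value, so these points cannot share a leaf. By Lemma 2.1(ii), every convex relaxation of (1) then needs $\Omega((n/L)^{d-1})$ leaves w.h.p.*

## 5. Conclusions

For sampled, nondegenerate SSD cut generation problems over the unit simplex with $d_0\ge3$ active criteria, we determine the value of convexifying several scenarios jointly. It has no effect at the root, and it reduces the smallest tree by a factor of about $\sqrt n$ per scenario until $r=d_0$. A formulation of quadratic size with product variables reaches a polylogarithmic tree for every fixed number of criteria.

These results concern node counts for large $n$. We have not carried out a computational study, and the larger LPs may offset the smaller trees at moderate sample sizes. The lower bound also does not cover locally valid cuts, such as those obtained by recomputing big-M coefficients at each node (Homem-de-Mello and Mehrotra, 2009). A natural next step is the CVaR cut generation problem, in which the quantile constraint couples all scenarios and requires a separate analysis.
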